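# Automatic Pattern Recognition: The Error Bounds Without Symmetrization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Devroye's bounds for a discrimination rule selected on a testing sequence rest on two uniform deviation inequalities, each with its own symmetrization proof. We obtain both, with smaller constants, from one counting lemma: rejection sampling driven by a set depends on that set only through the points inspected. The rest is Markov's inequality and an estimate for a single Bernoulli variable. For the Vapnik–Chervonenkis inequality, no points beyond the sample are needed. Consistency and asymptotic optimality of the selected rule follow. The argument also shows that the shatter coefficient at $m^2$ in Devroye's inequality can be replaced by the one at $15m$.**

*Index Terms*—**Empirical risk, probability of error, rejection sampling, shatter coefficient, Vapnik–Chervonenkis inequality.**

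## I. Introduction

A designer with many classifiers at hand will usually try them on fresh data and keep the one that makes the fewest mistakes. Devroye [6] showed that, for every distribution, the price of this search is controlled by the number of error patterns that the classifiers can produce on a finite set. We give a short proof of his result from first principles.

Let $(X_1,Y_1),\dots,(X_{n+m},Y_{n+m})$ be iid with law $\mu$ on $\Omega=R^d\times\{0,1\}$. The first $n$ pairs, the *training sequence*, determine a class $\boldsymbol D$ of rules $\phi:R^d\to\{0,1\}$. The *probability of error* $L_n(\phi)$ is the $\mu$-measure of the error set $\{(x,y):\phi(x)\ne y\}$. The *empirical risk* $\hat L_{n,m}(\phi)$ is the fraction of the last $m$ pairs, the *testing sequence*, that fall in this set. The selected rule $\psi$ minimizes the empirical risk over $\boldsymbol D$, and its probability of error is written $L_{n+m}(\psi)$. Put

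$$\Delta=\sup_{\phi\in\boldsymbol D}\left|\hat L_{n,m}(\phi)-L_n(\phi)\right|.$$

Every $\phi\in\boldsymbol D$ satisfies $L_{n+m}(\psi)\le \hat L_{n,m}(\psi)+\Delta\le\hat L_{n,m}(\phi)+\Delta\le L_n(\phi)+2\Delta$. Hence

$$0\le L_{n+m}(\psi)-\inf_{\phi\in\boldsymbol D}L_n(\phi)\le2\Delta. \tag{1}$$

The main theorem of [6] is its Theorem 4, which gives two bounds for the tail of $\Delta$ and two for its mean. Its consequence for $\psi$ is Theorem 6 there. These are Theorems 2 and 3 below. Their difficulty lies in two inequalities that [6] quotes without proof: that of Vapnik and Chervonenkis [16], with exponent $m\epsilon^2/8$, and that of Devroye [5], with the sharp exponent $2m\epsilon^2$. We prove both. We do not revisit the side result [6, Theorem 5] or the counts for particular classes.

The standard proofs have two stages. First, $\mu$ is replaced by the empirical measure of a ghost sample. Then the pooled points are held fixed and rearranged at random, and a deviation bound is proved for the rearrangement. Vapnik and Chervonenkis use $m$ ghost points and a hypergeometric tail. Devroye uses $m^2-m$ ghost points and Hoeffding's theorem on sampling without replacement (see also [7, ch. 12]).

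Later work has shortened these stages. Devroye and Lugosi [8] bound the mean with random signs. The bounded difference inequality then gives the exponent $2m(\epsilon-E\Delta)^2$, whose cross term is too costly to yield Devroye's inequality. Portier [14] combines random signs with Jensen's inequality to treat relative deviations. Csikós and Mustafa [4] avoid symmetrization for finite set systems, but do not aim at sharp constants. The closest work is that of Catoni [2]. He places the sample and $k$ ghost samples in an array, averages over cyclic shifts of the rows, and removes the ghost samples by Jensen's inequality, at the cost of a factor $(1+1/k)^2$. We borrow his array.

The present proof has neither stage. No second empirical measure is formed, nothing is rearranged, and no conditional deviation bound is needed. We count probability vectors, take an expectation, and apply Markov's inequality. The result is one bound with an integer parameter $k$. The choice $k=1$, where the array is the sample itself, gives the Vapnik–Chervonenkis inequality. The choice $k=m$ gives Devroye's.

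Several ingredients have a history. Rejection sampling is due to von Neumann [17]. Haghtalab *et al.* [10] and Block and Polyanskiy [1] use it in online learning to embed a sample in a larger iid sample. The quantity in our Lemma 1 is the integral of a supremum of densities, as in Shtarkov [15]. Such integrals were linked to generalization error by Esposito *et al.* [9] and to couplings by Makur and Singh [13]. Fixing some points and integrating out the others is familiar from Clarkson and Shor [3]. We have not seen Lemma 1, or this route to the two inequalities, elsewhere.

As in [6], the suprema that occur must be measurable, and we assume that they are. This is automatic for countable classes. After completion, it also holds for classes whose indicators are jointly Borel in the point and a Euclidean parameter.

## II. Classes of Sets

Let $Z_1,\dots,Z_m$ be iid with law $\mu$ on any space, with empirical measure $\mu_m$. Let $\mathcal C$ be a nonempty class of measurable sets. Its *shatter coefficient* $s(l)$ is the maximum, over $z_1,\dots,z_l$, of the number of different vectors $(I_C(z_1),\dots,I_C(z_l))$, $C\in\mathcal C$. It is nondecreasing in $l$.

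*Theorem 1:* Let $\epsilon>0$ and $\rho=\min(4\epsilon,7/8)$. For every integer $k\ge1$,

$$P\Big(\sup_{C\in\mathcal C}|\mu_m(C)-\mu(C)|>\epsilon\Big)\le 2\,s(km)\,e^{-2m\epsilon^2(1-\rho^k)}.$$

The size of the class enters only through the following lemma.

*Lemma 1:* Fix $\theta\in[0,1]$ and an integer $k\ge1$. Let the function $w_C$ equal $\theta$ on $C$ and $1$ off $C$, and put

$$b_C=\int(1-w_C)\,d\mu,\qquad g_C=(1+b_C+\dots+b_C^{k-1})\,w_C+b_C^k .$$

Then

$$E\sup_{C\in\mathcal C}\prod_{i=1}^m g_C(Z_i)\le s(km).$$

*Proof of Lemma 1:* Let $Z_{ij}$, $1\le i\le m$, $0\le j<k$, be iid with law $\mu$. Scan each row from the left, accepting a point $z$ with probability $w_C(z)$, and stop at the first acceptance or at the end of the row. Let $J=(j_1,\dots,j_m)\in\{0,\dots,k\}^m$. Given the array, the probability that row $i$ has exactly $j_i$ rejections for every $i$ is

$$\pi_C(J)=\prod_{i=1}^m\prod_{j<j_i}\big(1-w_C(Z_{ij})\big)\cdot\prod_{i:\,j_i<k}w_C(Z_{ij_i}).$$

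The probability vector $\pi_C$ is determined by which of the $km$ points lie in $C$. Thus there are at most $s(km)$ different vectors. Bounding their maximum by their sum gives

$$\sum_J\sup_C\pi_C(J)\le s(km). \tag{2}$$

Fix $J$, and condition on the entries $Z_{ij_i}$ with $j_i<k$. The factors $1-w_C(Z_{ij})$ in $\pi_C(J)$ are independent of these entries and of each other, and each has mean $b_C$. The conditioning entries have the same joint law as the $Z_i$ with $j_i<k$. Since $E\sup\ge\sup E$,

$$E\sup_C\pi_C(J)\ \ge\ E\sup_C\Big[\,b_C^{\,j_1+\dots+j_m}\prod_{i:\,j_i<k}w_C(Z_i)\Big].$$

As $J$ varies, the brackets are exactly the terms in the expansion of $\prod_i g_C(Z_i)$. Sum over $J$, use $\sum\sup\ge\sup\sum$ on the right, and use (2) on the left. ■

*Proof of Theorem 1:* We use Hoeffding's estimate [11] for one Bernoulli variable:

$$1-p+pe^t\le e^{tp+t^2/8}\qquad(0\le p\le1,\ t\in R). \tag{3}$$

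It holds because the logarithm $\kappa(t)$ of the left side has $\kappa(0)=0$, $\kappa'(0)=p$, and $\kappa''=\kappa'(1-\kappa')\le1/4$.

Take $\theta=e^{-4\epsilon}$ in Lemma 1. Suppose that, for the sample at hand, some $C$ has $\mu(C)-\mu_m(C)>\epsilon$. Put

$$p=\mu(C),\qquad a=e^{-4\epsilon p+2\epsilon^2},\qquad \gamma=1-(1-a)^k.$$

Since $\epsilon<p\le1$, we have $1-4\epsilon\le a<1$ and $a\ge e^{2(1-\epsilon)^2-2}\ge e^{-2}>1/8$. Therefore $1-\rho^k\le\gamma\le1$.

By (3) with $t=-4\epsilon$, $b_C\ge1-a$. Summing the geometric series and applying the weighted arithmetic–geometric mean inequality, we get

$$g_C\ \ge\ \gamma\,\frac{w_C}{a}+(1-\gamma)\ \ge\ \Big(\frac{w_C}{a}\Big)^{\gamma}.$$

Moreover,

$$\prod_{i=1}^m\frac{w_C(Z_i)}{a}=e^{4m\epsilon(p-\mu_m(C))-2m\epsilon^2}\ \ge\ e^{2m\epsilon^2}. \tag{4}$$

So, whenever such a $C$ exists, the supremum in Lemma 1 is at least $e^{2m\epsilon^2(1-\rho^k)}$. By Markov's inequality, this has probability at most $s(km)e^{-2m\epsilon^2(1-\rho^k)}$. For deviations of the other sign, pass to the class of complements, which has the same shatter coefficients. ■

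*Remark 1—The Case $k=1$:* Here (2) comes from multiplying out $1=\prod_i\big(w_C(Z_i)+(1-w_C(Z_i))\big)$ on the sample itself. With $t=1-\theta$, Lemma 1 reads

$$E\sup_{C}\prod_{i=1}^m\Big(1+t\big(\mu(C)-I_C(Z_i)\big)\Big)\le s(m).$$

For $\epsilon<1$, take $t=\epsilon/2$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The product is then at least $e^{m\epsilon^2/4}$ whenever $\mu(C)-\mu_m(C)>\epsilon$. Thus the Vapnik–Chervonenkis inequality requires neither a ghost sample nor (3). ■

*Remark 2—Finite Classes:* Each $g_C$ integrates to one, so each product in Lemma 1 has mean one. The lemma therefore acts as a union bound over $s(km)$ sets. If $\mathcal C$ has $N$ members, letting $k\to\infty$ in Theorem 1 returns the tail bound $2Ne^{-2m\epsilon^2}$ of [6, Theorem 1]. ■

## III. Infinite Classes of Rules

For a fixed training sequence, let $\mathcal C$ consist of the error sets of the rules in $\boldsymbol D$. Let $S(n,l)$ be the supremum of $s(l)$ over all training sequences. The symbols $P_n$ and $E_n$ indicate conditioning on the training sequence.

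*Theorem 2 (Devroye [6, Theorem 4]):* For all $m\ge1$ and $\epsilon>0$,

$$P_n(\Delta>\epsilon)\le4S(n,2m)\,e^{-m\epsilon^2/8}, \tag{5}$$

$$P_n(\Delta>\epsilon)\le4e^{4\epsilon+4\epsilon^2}S(n,m^2)\,e^{-2m\epsilon^2}, \tag{6}$$

and

$$E_n\Delta\le\sqrt{\frac{8\log(4S(n,2m))}{m}},\qquad E_n\Delta\le\sqrt{\frac{\log(4e^8S(n,m^2))}{2m}}. \tag{7}$$

The statement in [6] is slightly weaker. It restricts (5) to $m\epsilon^2\ge2$ and has an additional positive term in each bound of (7).

*Proof of Theorem 2:* Given the training sequence, $\Delta$ is the supremum in Theorem 1, with $Z_i=(X_{n+i},Y_{n+i})$. As $\Delta\le1$, only $\epsilon<1$ matters. Taking $k=1$ gives

$$P_n(\Delta>\epsilon)\le2S(n,m)\,e^{-m\epsilon^2/4},$$

which implies (5). Taking $k=m$, and noting that $m\rho^m\le me^{-m/8}\le8/e<3$, gives

$$P_n(\Delta>\epsilon)\le2e^{6\epsilon^2}S(n,m^2)\,e^{-2m\epsilon^2},$$

which implies (6).

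The passage to the mean is standard [7, ch. 12]. If $P_n(\Delta>\epsilon)\le Ke^{-B\epsilon^2}$ for all $\epsilon>0$, where $K\ge1$ and $B>0$, then

$$B(E_n\Delta)^2\le E_n(B\Delta^2)\le\int_0^\infty\min(1,Ke^{-u})\,du=\log(eK).$$

With $(K,B)=(2S(n,m),\,m/4)$ and $(K,B)=(2e^6S(n,m^2),\,2m)$, we obtain

$$E_n\Delta\le\sqrt{\frac{4\log(2eS(n,m))}{m}},\qquad E_n\Delta\le\sqrt{\frac{\log(2e^7S(n,m^2))}{2m}}. \tag{8}$$

These imply (7), since $2eS\le(4S)^2$ for $S\ge1$. ■

*Remark 3—Arbitrary Sets:* No special property of error sets was used. With $s(\cdot)$ in place of $S(n,\cdot)$, the same lines prove the three inequalities of [6, Theorem 3]. ■

## IV. Consistency and Asymptotic Optimality

Now let $m$ and $\boldsymbol D$ vary with $n$. Let $L_{\rm Bayes}$ be the least probability of error of any rule, and put

$$R_n=E\Big(\inf_{\phi\in\boldsymbol D}L_n(\phi)\Big)-L_{\rm Bayes},\qquad R_n'=E\big(L_{n+m}(\psi)\big)-L_{\rm Bayes}.$$

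A sequence of rules is *consistent* if its expected probability of error tends to $L_{\rm Bayes}$. Following [6], we call $\psi$ *$\epsilon_n$ optimal* if $R_n'/R_n\to1$ for every distribution with $R_n/\epsilon_n\to\infty$.

*Theorem 3 (Devroye [6, Theorem 6]):* Let $\epsilon_n=\sqrt{\log(1+S(n,m^2))/m}$. Then $\psi$ is $\epsilon_n$ optimal. If $\epsilon_n\to0$, then $\psi$ is consistent for every distribution for which some sequence of rules, one from each $\boldsymbol D$, is consistent.

*Proof of Theorem 3:* For $S\ge1$, we have $2eS\le8S\le(1+S)^3$. The first bound in (8) thus gives $E_n\Delta\le2\sqrt3\,\epsilon_n$. By (1),

$$R_n\le R_n'\le R_n+7\epsilon_n.$$

Division by $R_n$ proves optimality. If a consistent sequence exists, then $R_n\to0$, and $\epsilon_n\to0$ gives $R_n'\to0$. ■

## V. Reducing the Argument $m^2$

The proof of Devroye's results is complete. We add that the sharp exponent needs only linearly many points. It suffices to let the $m$ scans share one row.

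*Theorem 4:* In the setting of Section II, for all $\epsilon>0$,

$$P\Big(\sup_{C\in\mathcal C}|\mu_m(C)-\mu(C)|>\epsilon\Big)\le4\,s(15m)\,e^{-2m\epsilon^2}.$$

*Proof of Theorem 4:* Keep $\theta=e^{-4\epsilon}$, and scan one iid sequence $Z_1,\dots,Z_{15m}$. For a set $A$ of $m$ indices, the conditional probability that these are the first $m$ accepted indices is

$$\pi_C(A)=\prod_{i\in A}w_C(Z_i)\prod_{i<\max A,\ i\notin A}\big(1-w_C(Z_i)\big).$$

For each $C$ these numbers sum to at most one, so $\sum_A\sup_C\pi_C(A)\le s(15m)$, as in (2). In the term for $A$, integrate out the points with indices outside $A$ and rename the others $Z_1,\dots,Z_m$. As in Lemma 1, this yields

$$E\sup_C\Big[\sum_Ab_C^{\,\max A-m}\prod_{i=1}^mw_C(Z_i)\Big]\le s(15m).$$

Suppose that $\mu(C)-\mu_m(C)>\epsilon$, and define $a$ as before. By (4) and $b_C\ge1-a$, the bracket is at least

$$e^{2m\epsilon^2}\sum_Aa^m(1-a)^{\max A-m}=e^{2m\epsilon^2}P(T\le15m),$$

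where $T$ is the time of the $m$th success in independent trials with success probability $a$. Since $ET=m/a\le e^2m<15m/2$, we have $P(T\le15m)\ge1/2$. Markov's inequality and passage to complements finish the proof. ■

*Remark 4—A Limit to the Reduction:* No bound of the form $Ks(2m)e^{-2m\epsilon^2}$ holds with a universal constant $K$. Let $\mu$ be uniform on $10m$ points, and let $\mathcal C$ contain all subsets. The set of sample points always has deviation at least $0.9$, whereas $s(2m)e^{-2m\epsilon^2}=4^me^{-2m\epsilon^2}\to0$ for $\epsilon=0.85$. The same example rules out the bound $2s(m)e^{-2m\epsilon^2}$ stated in [12, Theorem 1.2], where a union bound is taken over sets that depend on the sample. A bound with the sharp exponent for all $\epsilon$ must therefore count patterns on more than $2m$ points. ■
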